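# Minimax Regret for Distributed Online Private Learning of Convex Nondecomposable Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked learning systems often process sensitive streaming data through one loss that couples the decisions of all nodes. We study the case where each of $n$ nodes controls one coordinate, observes one noisy partial derivative per round, and communicates over a time-varying digraph with delay $\tau$. Known algorithms multiply $\sqrt T$ by network and privacy factors, and their certified privacy loss grows linearly in $T$. We give algorithms that are $\epsilon$-differentially private over the whole horizon and whose $\sqrt T$ term contains neither factor. Our lower bounds match them up to a factor $\log\tau$ and an additive term polylogarithmic in $T$. If only messages are protected, the cost of the network and of privacy grows at most polylogarithmically in $T$. If decisions are protected too, a term of order $\min\{\sqrt{\tau T},T^{1/3}\epsilon^{-2/3}\}$ is unavoidable, even for two nodes.

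## 1 Introduction

In resource allocation, sensor coordination and learning with distributed features, no node controls the whole decision. Each chooses one part, and the network pays a loss that need not split into local losses. The nodes must therefore communicate. Their messages arrive late and may reveal the data. This paper determines how much regret these two obstacles cause.

### 1.1 Related Works

**Distributed online learning:** For sums of local losses, a network factor multiplying $\sqrt T$ is unavoidable [5]. Online learning of nondecomposable losses was introduced in [3]. Lee, Nedić and Raginsky [2] obtained $O(\sqrt T)$ regret, again with a multiplicative network factor, and [4] treats nonseparable constraints. In stochastic optimization, smoothness is known to make delay a lower-order cost [6].

**Differential privacy:** For a single learner in dimension $n$, privacy has an additive polylogarithmic cost in $T$ for linear losses [8]. For convex losses, the work in [7], [9], [10] led to regret $\tilde O(\sqrt T+\sqrt n\,T^{1/3}\epsilon^{-2/3})$ under approximate privacy. Asi et al. [11] recently obtained $\tilde O(n^2\sqrt T+n^5/\epsilon)$ under pure privacy, even without convexity. Their learner sees each loss in full and without delay.

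**Motivations:** The closest work is that of Cheng, Liao and Li [1], who introduced privacy to the nondecomposable problem. Their Theorems 2–5 give $T\epsilon$-privacy and regret $M\sqrt T$. The coefficient $M$ contains a term of order $n^2/\epsilon^2$. It also contains a term of order at least $n^6/\epsilon$ on undirected networks, and a factor $n^{nB}$ on $B$-strongly connected digraphs. We ask which of these costs are necessary.

### 1.2 Contributions

Let $D$ be the length of each node's decision interval, $\hat L$ a bound on its gradient signal, and $G$ the smoothness constant. We measure regret in units of $n\hat LD$, in which the centralized non-private optimum is $\Theta(\sqrt T)$. Put $\tau=nB$, $\kappa=GD/\hat L$, and

$$\Phi(\psi)=\sqrt T+\min\{\sqrt{\tau T},\ \kappa\tau+\psi\},$$

$$\Psi=\Big(\frac{\kappa n}{\epsilon}\Big)^{1/2}(\tau T)^{1/4}+\Big(\frac{\kappa nT}{\epsilon^2}\Big)^{1/3},\qquad \Gamma=n^2\tau\log^3T+\frac{n^4\log^{10}T}{\epsilon}.$$

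Let $\mathcal R_{\rm link}$ be the minimax regret when all messages together are $\epsilon$-private. Let $\mathcal R_{\rm full}$ be the minimax regret when messages and decisions together are $\epsilon$-private. Our main result (Theorems 3 and 5) is that, with absolute constants,

$$\Omega(\Phi(0))\le\mathcal R_{\rm link}\le O(\Phi(0)+\Gamma),$$

$$\Omega(\Phi(\Psi))\le\mathcal R_{\rm full}\le O(\Phi(\Psi\log\tau)+\Gamma).$$

Compared with [1], the privacy budget falls from $T\epsilon$ to $\epsilon$, and the coefficient of $\sqrt T$ becomes an absolute constant.

We do not claim that the powers of $n$ and $\log T$ in $\Gamma$ are optimal. The main algorithm has large constants and uses exact moments of a log-concave density, and we make no running-time claim for it. Theorem 4 gives an elementary alternative with small constants and a $T^{1/3}$ privacy term.

### 1.3 Organization and Notations

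Section 2 states the model, and Section 3 gives the basic framework. Sections 4 and 5 present the two algorithms. Section 6 gives lower bounds, and Section 7 concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $\|a\|_M^2=a^\top Ma$, and $r_+=\max\{r,0\}$. The law $\mathrm{Lap}(\sigma)$ has density $e^{-|r|/\sigma}/(2\sigma)$. A tilde on $O$ or $\Theta$ hides logarithms.

## 2 Preliminaries

### 2.1 Graph Theory

There are $n\ge2$ nodes, and $\mathcal E(t)$ is the directed edge set in round $t$. The network is $B$-strongly connected: the edges of each period $\{(k-1)B+1,\dots,kB\}$ together form a strongly connected graph. Undirected networks are a special case.

To *flood* a value, every node that knows it forwards it in every round. Each period informs at least one new node, so $n$ periods, or $\tau$ rounds, suffice. Throughout, $T\ge\tau$.

### 2.2 Problem Formulation

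In round $t$, node $i$ chooses a decision $x_i(t)\in\chi$ and a query $y_i(t)\in\chi^n$. It receives the scalar $U_{t,i}(y_i(t))$ and then sends messages along $\mathcal E(t)$. The pseudo-regret is

$$\bar{\mathcal R}=\mathbb E\sum_{t=1}^Tf_t(x(t))-\min_{v\in\chi^n}\sum_{t=1}^Tf_t(v).$$

**Assumption 1.** The set $\chi$ is a compact interval of length $D$. The losses $f_t$ are fixed in advance, convex, and have $G$-Lipschitz gradients on $\chi^n$, with $G>0$.

**Assumption 2.** The signals $U_t:\chi^n\to[-\hat L,\hat L]^n$ are independent random maps with $\mathbb E\,U_t(y)=\nabla f_t(y)$.

The nodes know $n,B,T,G,\hat L,D,\epsilon$ and may use public coins. These need no secrecy: node 1 can flood them at the start, at a cost $\tau=O(\Gamma)$. Minimax regret refers to the worst network and instance satisfying these conditions.

**Remark 1.** We bound the signals almost surely, whereas [1] bounds their second moments. A worst-case sensitivity bound such as [1, Lemma 1] needs the former. The algorithms of [1] take $x_i(t)$ to be the $i$-th coordinate of $y_i(t)$. Ours also make one query per node and round, but choose the decision separately.

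Except in Appendix G, we center the domain, divide points by $\sqrt nD$, and divide losses by $n\hat LD$. Then

$$\mathcal K=\chi^n=\Big[-\tfrac1{2\sqrt n},\tfrac1{2\sqrt n}\Big]^n,\qquad |U_{t,i}|\le n^{-1/2}.$$

Thus $\mathcal K$ has diameter $1$, and each $f_t$ is $1$-Lipschitz and $\kappa$-smooth.

### 2.3 Privacy Concern and Attack Model

The *transcript* consists of the public coins and all messages, with their senders and times. The eavesdropper of [1] sees the transcript. We also consider a stronger observer who sees every decision.

### 2.4 Differential Privacy

**Definition 1.** Two realized signal sequences are *adjacent* if they differ in one round, possibly at all nodes. An algorithm is *$\epsilon$-link-private* if passing to an adjacent sequence changes the probability of any transcript event by a factor of at most $e^\epsilon$. It is *$\epsilon$-fully private* if this holds for the transcript and $(x(t))_{t\le T}$ jointly.

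We use the binary-tree *counter* [12], [13] with scale $\sigma$. It adds independent $\mathrm{Lap}(\sigma)$ noise to the sum of each completed dyadic interval of a stream. It estimates a prefix sum by adding the noisy sums in the binary decomposition of the prefix. For a stream of length at most $m$, each entry and each prefix involves at most $\lfloor\log_2m\rfloor+1$ noisy sums.

## 3 The Basic Framework and Regret Bound

### 3.1 The Basic Framework: DPA

The framework maintains a differentially private *anchor*, a point known to all nodes. Split time into *blocks* of $\tau$ rounds, the last possibly shorter. Following [14], run two independent copies, one on odd blocks and one on even blocks. Whatever a copy releases after a block is flooded before its next block.

The parameters are

$$\Lambda=\lceil4\ln(2T)\rceil,\quad J=16\Lambda,\quad \sigma=\frac{8(J+1)\Lambda\sqrt n}{\epsilon},\quad \zeta=\sqrt n\Lambda^2\sigma,$$

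$$N=(n\Lambda^3\zeta+\tau)^2,\quad \theta=2^{17}\Lambda^2\sqrt N,\quad \eta_0=(2^{21}n^2\Lambda\theta)^{-1}.$$

For a step size $\eta\le\eta_0$, put $\beta=n\Lambda\eta$. Then

$$n\beta\theta\le2^{-21},\qquad \theta\ge2^{17}\max\{\zeta,\tau\},\qquad 1/\eta_0=O(\Gamma).\tag{1}$$

**Protocol 1 (DPA, one copy).** Start with the density $p(v)\propto\exp(-\beta\|v\|^2/(2\eta))$ on $\mathcal K$. The blocks of the copy are grouped into *epochs* as follows.

1. *Open an epoch.* Let $\mu$ and $C$ be the mean and covariance of $p$, and put $P=\beta C$. Draw public independent uniform $\omega_1,\dots,\omega_J\in\{\pm n^{-1/2}\}^n$. With $\rho=1/(64\sqrt n)$, set
$$z_0=\mu,\qquad z_j=\mu+\tfrac1{16}C^{1/2}\omega_j,\qquad \mathcal Q=\{\mu+C^{1/2}w:\|w\|\le\rho\}.$$
Each node opens $J+2$ fresh counters of scale $\sigma$. Set $\tilde S=\tilde H_0=\dots=\tilde H_J=0$.

2. *Open a block.* Put $\bar y=\mu-48P\tilde S$. The anchor is $y=\bar y$ if $\bar y\in\mathcal Q$, and $y=\mu$ otherwise.

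3. *Query.* In each round, a fresh public index $\iota_t$ equals $*$ with probability $1/2$ and is otherwise uniform on $\{0,\dots,J\}$. All nodes query $y$ if $\iota_t=*$, and $z_j$ if $\iota_t=j$. Node $i$ thus knows coordinate $i$ of
$$g_t=2\cdot\mathbf 1\{\iota_t=*\}U_t(y),\qquad g_t^j=(2J+2)\mathbf 1\{\iota_t=j\}U_t(z_j).$$

4. *Close the block.* Each node feeds its coordinates of the block sums of $g_t,g_t^0,\dots,g_t^J$ to its counters and floods the outputs. These form the noisy epoch totals $\tilde S,\tilde H_0,\dots,\tilde H_J$.

5. *Test.* Let $j^*$ maximize $\|\tilde H_j\|_C$. An *alarm* occurs if $\|\tilde H_{j^*}\|_C\ge\theta$. If there is no alarm, the epoch has fewer than $N$ rounds, and blocks remain, go to Step 2.

6. *Close the epoch.* Put $d=\tilde H_{j^*}-\tilde S$ and
$$\varphi(v)=\big(\langle d,v-z_{j^*}\rangle-\theta/64\big)_+,\qquad \ell(v)=\langle\tilde S,v-\mu\rangle+\varphi(v).$$
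Replace $p$ by $p^+=pe^{-\beta\ell}/Z$, where $Z$ normalizes. If blocks remain, go to Step 1.

Each message contains $O(n\log T)$ numbers.

**Discussion:** Mean-zero counter noise is harmless against fixed linear losses, an observation used in [8]. Here it causes harm only through curvature, which the probes $z_j$ detect. An alarm certifies either a large gradient sum or a large curvature, and each yields a gain that pays for the noise of the epoch.

Regularized exponential weights were used for privacy in [9]. Exploration shaped by their covariance is familiar from convex bandits [15]. Paying for private updates with accumulated gains is also the principle of [11], through a different mechanism.

### 3.2 The Generic Regret Bound

**Proposition 1** (standard consequences of [17], [18]). Let $V\sim p$ in any epoch, let $a\ne0$, and put $W=\langle a,V-\mu\rangle/\|a\|_C$.

(a) $P\preceq\eta I$, and hence $C\preceq I/n$.

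(b) $\mathbb EW_+\ge1/8$, and $\ln\mathbb Ee^{sW}\le2es^2$ for $|s|\le1/2$.

(c) $\mu+C^{1/2}w\in\mathcal K$ whenever $\|w\|\le1/8$.

*Proof.* See Appendix A.

By (c), all queries are feasible. We measure the curvature near $\mu$ by

$$w_t=\max_{y\in\mathcal Q}\|\nabla f_t(y)-\nabla f_t(\mu)\|_C.$$

**Lemma 1.** Condition on the history before an epoch. With probability at least $1-Te^{-\Lambda}$, every initial segment $I$ of the copy's remaining rounds satisfies

$$\sum_{t\in I}w_t\le256\sqrt n\,\max_{0\le j\le J}\Big\|\sum_{t\in I}\nabla f_t(z_j)\Big\|_C.$$

*Proof.* See Appendix B.

For the analysis only, define the *truncated run* by conditioning each Laplace variable to have magnitude at most $\Lambda$ times its scale. The variables remain independent and symmetric. The noise in each of $\tilde S,\tilde H_j$ then has norm at most $\zeta$.

**Theorem 1.** Suppose $1/\eta_0\le T$. Let $y_t$ be the anchor in round $t$. For block $k$, let $s^k$ be the sum of its vectors $g_t$, and let $P_k$ be its matrix $P$. In the truncated run, every $v^*\in\mathcal K$ satisfies

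$$\mathbb E\sum_{t=1}^T[f_t(y_t)-f_t(v^*)]\le O\Big(\frac1\eta+\eta T\Big)+24\,\mathbb E\sum_k\|s^k\|_{P_k}^2.\tag{2}$$

*Proof.* See Appendix C.

The last term is the cost of delay, and it can be of order $\eta\tau T$. The next section cancels it without any further communication.

## 4 DPA-LC and Its Analysis

### 4.1 DPA-LC

This algorithm adds local corrections to the anchor. Suppose $384\kappa\eta\tau\le1$, and put

$$h=\lfloor\log_2\tau\rfloor+1,\qquad q=\lceil384n\kappa\eta\tau\rceil/n\in[1/n,1].$$

Use $\sigma'=0$ for link privacy and $\sigma'=8q\sqrt n\,h/\epsilon$ for full privacy.

**Algorithm 1 (DPA-LC).** Run Protocol 1. In each block, do the following.

1. Draw a public uniform set $\mathcal A$ of $qn$ nodes. Put $\eta_i=\min\{\eta,nP_{ii}\}$.
2. Each $i\in\mathcal A$ feeds $g_{t,i}$, round by round, to a fresh local counter of scale $\sigma'$. Let $\hat s_{r,i}$ be its output after $r$ rounds, with $\hat s_{0,i}=0$.
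3. In the $r$-th round of the block, node $i$ plays the projection onto $\chi$ of $y_i+\Delta_{r,i}$. Here $\Delta_{r,i}=0$ for $i\notin\mathcal A$, and otherwise
$$\Delta_{r,i}=-\frac{a_r\eta_i}{q}\,\hat s_{r-1,i},\qquad a_r=96\Big(2-\frac r\tau\Big).$$

The decrease of $a_r$ pays for the lack of coordination within the block. Sampling $\mathcal A$ concentrates the privacy budget on few nodes, which is needed to match the lower bound in $n$.

### 4.2 Differential Privacy Analysis of DPA-LC

**Theorem 2.** Playing the anchors of Protocol 1 is $\epsilon$-fully private. Algorithm 1 is $\epsilon$-link-private for $\sigma'=0$, and $\epsilon$-fully private for $\sigma'=8q\sqrt n\,h/\epsilon$.

*Proof.* See Appendix D.

### 4.3 Pseudo-Regret Analysis

**Lemma 2.** In the truncated run, a block $k$ with $m$ rounds satisfies

$$\mathbb E\sum_{t\in\text{block }k}[f_t(x(t))-f_t(y_t)]\le-24\,\mathbb E\|s^k\|_{P_k}^2+m\cdot O\Big(\eta+\frac{\kappa\eta^2nh\sigma'^2}{q}\Big).$$

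**Theorem 3.** Under Assumptions 1 and 2, for every $\epsilon>0$,

$$\mathcal R_{\rm link}=O(\Phi(0)+\Gamma),\qquad \mathcal R_{\rm full}=O(\Phi(\Psi\log\tau)+\Gamma).$$

*Proof of Lemma 2 and Theorem 3.* See Appendix E.

In the original units, the first bound is at most

$$O(n\hat LD\sqrt T+nGD^2\tau+n\hat LD\,\Gamma).$$

Only the first term grows polynomially in $T$. It does not depend on $B$, $G$ or $\epsilon$.

## 5 DPA-GD and Its Analysis

A simpler algorithm moves the anchor by noisy gradient descent and corrects it by composite gradient steps [16]. Put

$$1/\eta=\sqrt T+2\kappa\tau+4(\kappa n^2T/\epsilon^2)^{1/3}.$$

Choose a block length $m\in[1/(4\kappa\eta),1/(2\kappa\eta)]$ that is a multiple of $\tau$. One exists because $2\kappa\eta\tau\le1$.

**Algorithm 2 (DPA-GD).** Run two alternating copies, each starting from $y=0$. In each block, do the following.

1. All nodes query $y$, so that $g_t=U_t(y)$. The first decision is $y$, and the later ones are
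$$x(t+1)=\arg\min_{x\in\mathcal K}\Big\{\langle g_t,x\rangle+\frac\kappa2\|x-y\|^2+\frac{\|x-x(t)\|^2}{4\eta}\Big\}.$$
This problem separates over the nodes.
2. Let $s$ be the block sum of $g_t$. Node $i$ floods $s_i+\xi_i$, where $\xi_i\sim\mathrm{Lap}(2\sqrt n/\epsilon)$.
3. The copy's next anchor is the Euclidean projection $y'=\Pi_{\mathcal K}(y-\eta(s+\xi))$.

**Theorem 4.** Algorithm 2 is $\epsilon$-link-private and satisfies

$$\bar{\mathcal R}\le2\sqrt T+2\kappa\tau+6(\kappa n^2T/\epsilon^2)^{1/3}.$$

*Proof.* See Appendix F.

## 6 Lower Bounds

The construction repeats random signs over phases, as in [5], [14]. We add a smooth coupling between distant nodes and bound what a private node can gain by acting alone.

**Theorem 5.** Let $\Gamma_0=\min\{1,\kappa\}\min\{T,n/\epsilon\}$. Every algorithm, private or not, has worst-case regret $\Omega(\Phi(0))$. Moreover,

$$\mathcal R_{\rm link}=\Omega(\Phi(0)+\Gamma_0),\qquad \mathcal R_{\rm full}=\Omega(\Phi(\Psi)+\Gamma_0).$$

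These bounds hold with exact gradients, unlimited message sizes, and a known undirected network.

*Proof.* See Appendix G.

**Corollary 1.**

(a) If $T\ge\Gamma^2$, then $\mathcal R_{\rm link}=\Theta(\Phi(0))$, and $\mathcal R_{\rm full}$ equals $\Phi(\Psi)$ up to a factor $O(\log\tau)$.

(b) If $n$ is fixed, $\kappa\ge1$ and $T\ge n/\epsilon$, then $\mathcal R_{\rm link}=\tilde\Theta(\Phi(0)+1/\epsilon)$ and $\mathcal R_{\rm full}=\tilde\Theta(\Phi(\Psi)+1/\epsilon)$.

*Proof.* Combine Theorems 3 and 5. In (a), $\Gamma\le\sqrt T$. In (b), $\tau\le\Phi(0)$ and $\Gamma_0=n/\epsilon$. ∎

**Remark 2.** Take $n=2$, $\kappa=1$ and $\tau\asymp1/\epsilon\asymp T^{2/5}$. Then $\mathcal R_{\rm link}=\Theta(\sqrt T)$, but $\mathcal R_{\rm full}=\tilde\Theta(T^{3/5})$. With the same $\epsilon$ and $B=1$, we have $\mathcal R_{\rm full}=\Theta(\sqrt T)$. Thus delay and decision privacy can each be harmless alone and change the exponent together.

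## 7 Conclusion

For smooth nondecomposable losses, neither the network nor privacy needs to multiply $\sqrt T$. Protecting messages has a cost polylogarithmic in the horizon, while protecting decisions interacts with delay at the rate $\Phi(\Psi)$. Closing the gap between the remainders $\Gamma_0$ and $\Gamma$ for growing $n$ remains open.

## Appendix A: Proof of Proposition 1

A density proportional to $\exp(-\lambda\|v\|^2/2-F(v))$ on a convex body, with $F$ convex, has covariance at most $I/\lambda$ [17]. Every $\ell$ is convex, so taking $\lambda=\beta/\eta$ gives (a).

The variable $W$ is log-concave with mean $0$ and variance $1$. Such a variable has density at most $1$ and satisfies $\mathbb P(|W|>r)\le e^{1-r}$ [18, Section 5]. The density bound gives

$$2\,\mathbb EW_+=\mathbb E|W|\ge\int_0^{1/2}(1-2r)\,dr=\tfrac14.$$

The tail bound gives $\mathbb E|W|^k\le e\,k!$. Hence $\mathbb Ee^{sW}\le1+e\sum_{k\ge2}|s|^k\le1+2es^2$ for $|s|\le1/2$. This proves (b).

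By (b), $\max_{v\in\mathcal K}\langle a,v-\mu\rangle\ge\|a\|_C/8$ for every $a$. Comparing support functions proves (c). ∎

## Appendix B: Proof of Lemma 1

Let $\mathcal D_t(v,y)=f_t(v)-f_t(y)-\langle\nabla f_t(y),v-y\rangle\ge0$. For all $v,y,z\in\mathcal K$,

$$\mathcal D_t(v,y)\ge\langle\nabla f_t(z)-\nabla f_t(y),v-z\rangle,\tag{3}$$

because the difference of the two sides is $\mathcal D_t(v,z)+\mathcal D_t(z,y)$.

Let $y_t^*\in\mathcal Q$ attain $w_t$, and put $u_t=C^{1/2}(\nabla f_t(y_t^*)-\nabla f_t(\mu))$. This vector has norm $w_t$ and does not depend on the $\omega_j$. By (3),

$$\mathcal D_t(z_j,\mu)\ge\tfrac1{16}\langle u_t,\omega_j\rangle-\rho w_t.$$

The variable $\langle u_t,\omega_j\rangle$ is symmetric, with second moment $w_t^2/n$ and fourth moment at most $3w_t^4/n^2$. By the Paley–Zygmund inequality, it is at least $w_t/(2\sqrt n)=32\rho w_t$ with probability at least $3/32$. In that case $\mathcal D_t(z_j,\mu)\ge\rho w_t$.

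Fix $I$ with $\sum_Iw_t>0$. The $w_t$-weighted fraction of rounds in $I$ for which this happens lies in $[0,1]$ and has mean at least $3/32$. It is therefore at least $1/32$ with probability at least $1/16$. Except with probability $(15/16)^J\le e^{-\Lambda}$, some $j$ thus satisfies

$$\frac\rho{32}\sum_Iw_t\le\sum_I\mathcal D_t(z_j,\mu)\le\sum_I\langle\nabla f_t(z_j)-\nabla f_t(z_0),z_j-\mu\rangle\le\frac18\max_{j'}\Big\|\sum_I\nabla f_t(z_{j'})\Big\|_C.$$

Since $4/\rho=256\sqrt n$, a union bound over $I$ finishes the proof. ∎

## Appendix C: Proof of Theorem 1

It suffices to treat one copy. In Steps 1–4, fix $v\in\mathcal K$ and condition on the history before an epoch. Sums range over that epoch.

**Step 1: decomposition.** Write the value of $\tilde S$ used in round $t$ as $S_t+b_t$, where $S_t$ is the exact sum over the earlier blocks and $b_t$ is noise. Write its final value as $\tilde S=S+b$. Then

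$$f_t(y_t)-f_t(v)=\big\langle\nabla f_t(y_t),\,(y_t-\bar y_t)+(\mu-v-48PS_t)-48Pb_t\big\rangle-\mathcal D_t(v,y_t).$$

Whether $t$ belongs to the epoch is determined before round $t$, and $g_t$ has conditional mean $\nabla f_t(y_t)$. Also, $2\sum_t\langle g_t,PS_t\rangle=\|S\|_P^2-\sum_k\|s^k\|_P^2$. Hence

$$\mathbb E\sum_t\langle\nabla f_t(y_t),\mu-v-48PS_t\rangle=\mathbb E\Big[\langle S,\mu-v\rangle-24\|S\|_P^2+24\sum_k\|s^k\|_P^2\Big].$$

The stopping rule uses only the $\tilde H_j$, whose query points are fixed during the epoch. The length of the epoch is therefore independent of the noise in the counters for $\tilde S$. Consequently $\mathbb Eb=0$ and $\mathbb E\sum_t\langle\nabla f_t(\mu),Pb_t\rangle=0$.

Finally, the update in Step 6 of the protocol gives

$$\langle\tilde S,\mu-v\rangle=\varphi(v)+\frac{\ln Z}\beta+\frac1\beta\ln\frac{p^+(v)}{p(v)}.$$

Combining these identities yields

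$$\mathbb E\sum_t[f_t(y_t)-f_t(v)]=\mathbb E\Big[\frac1\beta\ln\frac{p^+(v)}{p(v)}+24\sum_k\|s^k\|_P^2+X\Big],\tag{4}$$

where $X=X_1+X_2+X_3+X_4$ and

$$X_1=\sum_t\langle\nabla f_t(y_t),y_t-\bar y_t\rangle,\qquad X_2=\varphi(v)-\sum_t\mathcal D_t(v,y_t),$$

$$X_3=-48\sum_t\langle\nabla f_t(y_t)-\nabla f_t(\mu),Pb_t\rangle,\qquad X_4=\frac{\ln Z}\beta-24\|S\|_P^2.$$

**Step 2: a good event.** The epoch has at most $N+\tau\le2N$ rounds. Each coordinate of $g_t-\nabla f_t(y_t)$ and of $g_t^j-\nabla f_t(z_j)$ is a martingale difference bounded by $35\Lambda/\sqrt n$. By the maximal Azuma inequality, its partial sums stay within $70\Lambda^{3/2}\sqrt{N/n}$ of zero, except with probability $2e^{-\Lambda}$.

Let $\mathcal G$ be the event that these $n(J+2)$ bounds and the conclusion of Lemma 1 all hold. Since $n\Lambda\le1/\eta_0\le T$, we have $\mathbb P(\mathcal G^c)=O(Te^{-\Lambda})$.

Note that $70\Lambda^{3/2}\sqrt N+\zeta\le\theta/128$. Thus on $\mathcal G$, at every block end and with sums taken up to that time,

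$$\Big\|\tilde S-\sum_t\nabla f_t(y_t)\Big\|\le\frac\theta{128},\qquad \Big\|\tilde H_j-\sum_t\nabla f_t(z_j)\Big\|\le\frac\theta{128}.\tag{5}$$

No alarm occurs before the last block. At every block end, therefore,

$$\Big\|\sum_t\nabla f_t(z_j)\Big\|_C\le\theta+\frac\theta{128}+\tau\le2\theta.$$

Lemma 1, (5) and $y_t\in\mathcal Q$ now give

$$\sum_tw_t\le512\sqrt n\,\theta,\qquad \|\tilde S\|_C\le2\theta+\sum_tw_t+\frac\theta{128}\le515\sqrt n\,\theta.\tag{6}$$

In particular, $\|d\|_C\le518\sqrt n\,\theta$ at the end of the epoch.

**Step 3: the four terms on $\mathcal G$.** By (1) and (6), $48\beta\|\tilde S\|_C\le\rho$ throughout the epoch. So $y_t=\bar y_t$ and $X_1=0$.

Apply (3) with $z=z_{j^*}$, and use (5) and $\|v-z_{j^*}\|\le1$. This gives $\sum_t\mathcal D_t(v,y_t)\ge\langle d,v-z_{j^*}\rangle-\theta/64$. The sum is also nonnegative, so $X_2\le0$.

Since $\|b_t\|_C\le\zeta/\sqrt n$, (6) gives $X_3\le48\cdot512\,\beta\zeta\theta$.

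For $X_4$, let $V\sim p$. The Cauchy–Schwarz inequality gives

$$\frac{\ln Z}\beta\le\frac1{2\beta}\ln\mathbb E_Ve^{-2\beta\langle\tilde S,V-\mu\rangle}+\frac1{2\beta}\ln\mathbb E_Ve^{-2\beta\varphi(V)}.$$

As $2\beta\|\tilde S\|_C\le1/2$, Proposition 1(b) bounds the first term by $4e\|\tilde S\|_P^2\le11\|\tilde S\|_P^2$. The second term is nonpositive. It is also at most $-\mathbb E_V\varphi+\beta\,\mathbb E_V\varphi^2$, because $e^{-r}\le1-r+r^2/2$ for $r\ge0$.

Suppose $\|d\|_C\ge\theta/2$. Since $|\langle d,z_{j^*}-\mu\rangle|\le\|d\|_C/16$, Proposition 1(b) and (1) give

$$\mathbb E_V\varphi\ge\frac{\|d\|_C}8-\frac{\|d\|_C}{16}-\frac\theta{64}\ge\frac{\|d\|_C}{32},\qquad \beta\,\mathbb E_V\varphi^2\le2\beta\|d\|_C^2\le\frac{\|d\|_C}{64}.$$

In this case the second term is at most $-\theta/128$.

Lastly, $-24\|S\|_P^2\le-12\|\tilde S\|_P^2+24\beta\zeta^2$. Altogether, on $\mathcal G$,

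$$X\le2^{15}\beta\zeta\theta-\beta\|\tilde S\|_C^2-\frac\theta{128}\mathbf 1\{\|d\|_C\ge\theta/2\}.\tag{7}$$

**Step 4: alarms and the bad event.** An alarm means $\|\tilde S+d\|_C\ge\theta$, so $\|\tilde S\|_C\ge\theta/2$ or $\|d\|_C\ge\theta/2$. By (1), the amount subtracted in (7) is then at least $\beta\theta^2/4\ge2^{15}\beta\zeta\theta$. Hence $X\le0$ on $\mathcal G$ if the epoch ends with an alarm.

On every outcome, $\zeta\le T$, $\|\tilde S\|\le3T$ and $\|d\|=O(T^2)$. Moreover, $\|y_t-\bar y_t\|=O(T)$, $\varphi(v)\le\|d\|$ and $\beta^{-1}\ln Z\le\|\tilde S\|$. So $X\le O(T^2)$ always. The bad events of at most $T$ epochs contribute $O(T^4e^{-\Lambda})=O(1)$ in expectation.

**Step 5: summation.** At most $T/N+1$ epochs end without an alarm. By the choice of parameters,

$$\Big(\frac TN+1\Big)2^{15}\beta\zeta\theta\le2^{32}\eta T\,\frac{n\Lambda^3\zeta}{\sqrt N}+\zeta=O\Big(\eta T+\frac1\eta\Big).$$

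Sum (4) over the epochs. The logarithms telescope to $\beta^{-1}\ln(p_{\rm end}(v)/p_{\rm start}(v))$.

Average over $v\sim\pi$, the uniform law on $(1-1/T)v^*+\mathcal K/T$. This changes the comparator's total loss by at most $1$. Since $\|v\|\le1/2$ on $\mathcal K$,

$$\frac1\beta\,\mathbb E_\pi\ln\frac{p_{\rm end}}{p_{\rm start}}\le\frac{\mathrm{KL}(\pi\|p_{\rm start})}\beta\le\frac{n\ln T}\beta+\frac1{8\eta}\le\frac1\eta.$$

This proves (2). ∎

## Appendix D: Proof of Theorem 2

Fix the public coins, and list all noisy dyadic sums in the order in which they are computed. Earlier values determine the epoch boundaries, the queries, and which sum comes next. The density of any complete list is therefore a product of Laplace densities.

Evaluate this density under two signal sequences that differ only in round $t_0$. For a fixed list the queries coincide. Only the centers of sums containing round $t_0$ can differ.

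In Protocol 1, that round affects only the stream $\iota_{t_0}$. At each of the $n$ nodes it moves at most $\Lambda$ centers, each by at most $4(J+1)/\sqrt n$. The log-density changes by at most $4(J+1)\Lambda\sqrt n/\sigma=\epsilon/2$. The transcript and the anchors are functions of these sums and the coins, and decisions never affect them. This proves the first two claims.

In the local counters, the round moves at most $h$ centers at each of $qn$ nodes, each by at most $4/\sqrt n$. This adds at most $4q\sqrt n\,h/\sigma'=\epsilon/2$. The decisions are functions of the combined list and the coins, which proves the last claim. ∎

## Appendix E: Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** We first show that the projection is inactive. We have

$$\eta_i\le\sqrt{\eta nP_{ii}}=\eta n\sqrt{\Lambda C_{ii}},\qquad \frac{|\hat s_{r,i}|}q\le\sqrt n\Big(2\tau+\frac{8h^2\Lambda}\epsilon\Big)\le\sqrt n\,\theta.$$

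Since $\eta\le\eta_0$, it follows that $|\Delta_{r,i}|\le\sqrt{C_{ii}}/16$. Also $|y_i-\mu_i|\le\sqrt{C_{ii}}/64$, while $\mu_i\pm\sqrt{C_{ii}}/8\in\chi$ by Proposition 1(c). So the decision is $y+\Delta_r$.

Index the rounds of the block by $r=1,\dots,m$, and put $s_r=g_1+\dots+g_r$. Smoothness gives

$$f_r(y+\Delta_r)-f_r(y)\le\langle\nabla f_r(y),\Delta_r\rangle+\frac\kappa2\|\Delta_r\|^2.$$

The set $\mathcal A$ and the local noise are independent of Protocol 1. The noise in $\hat s_{r,i}$ has mean zero and variance at most $2h\sigma'^2$. Average over both, and then use the conditional unbiasedness of $g_r$. The left side of the lemma is at most

$$\mathbb E\sum_i\eta_i\sum_{r=1}^m\Big[-a_rg_{r,i}s_{r-1,i}+\frac{192^2\kappa\eta}{2q}\big(s_{r-1,i}^2+2h\sigma'^2\big)\Big].\tag{8}$$

Since $2g_{r,i}s_{r-1,i}=s_{r,i}^2-s_{r-1,i}^2-g_{r,i}^2$, summation by parts gives

$$-\sum_ra_rg_{r,i}s_{r-1,i}=-\frac{a_m}2s_{m,i}^2-\frac{48}\tau\sum_{r<m}s_{r,i}^2+\frac12\sum_ra_rg_{r,i}^2.$$

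The choice of $q$ ensures $192^2\kappa\eta/(2q)\le48/\tau$. The terms $s_{r,i}^2$ with $r<m$ can therefore be dropped. Using $96\le a_r\le192$ and $\|g_r\|\le2$, we bound (8) by

$$-48\,\mathbb E\sum_i\eta_is_{m,i}^2+384\eta m+O(m\kappa\eta^2nh\sigma'^2/q).$$

Let $F=\{i:\eta_i=\eta\}$. By Proposition 1(a) and the Cauchy–Schwarz inequality, every vector $s$ satisfies

$$\|s\|_P^2\le2\eta\sum_{i\in F}s_i^2+2n\sum_{i\notin F}P_{ii}s_i^2=2\sum_i\eta_is_i^2.$$

Taking $s=s_m=s^k$ proves the lemma. ∎

**Proof of Theorem 3.** If $1/\eta_0>T$, a constant decision has regret at most $T=O(\Gamma)$. So assume $1/\eta_0\le T$.

A run draws at most $2nT(J+3)=O(T^2)$ Laplace variables. The actual and truncated runs can thus be coupled to agree except with probability $O(T^2e^{-\Lambda})$. Realized regret lies in $[-T,T]$, so their expected regrets differ by $O(1)$.

First, play the anchors with $1/\eta=\sqrt{\tau T}+1/\eta_0$. Since $\sum_k\|s^k\|_{P_k}^2\le4\eta\tau T$, Theorem 1 gives regret $O(\sqrt{\tau T}+\Gamma)$.

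Second, run Algorithm 1. When Lemma 2 is summed over blocks and added to (2), the delay terms cancel:

$$\bar{\mathcal R}=O\Big(\frac1\eta+\eta T+\frac{\kappa\eta^2nh\sigma'^2T}q\Big).$$

For link privacy the last term vanishes. Taking $1/\eta=\sqrt T+384\kappa\tau+1/\eta_0$ gives $O(\sqrt T+\kappa\tau+\Gamma)$.

For full privacy, take $1/\eta=\sqrt T+384\kappa\tau+h\Psi+1/\eta_0$. Since $q\le384\kappa\eta\tau+1/n$, the last term is of order at most

$$\frac{\kappa^2n^2\tau Th^3\eta^3}{\epsilon^2}+\frac{\kappa nTh^3\eta^2}{\epsilon^2}\le\eta^3(h\Psi)^4+\eta^2(h\Psi)^3\le\frac2\eta.$$

The regret is then $O(\sqrt T+\kappa\tau+\Psi\log\tau+\Gamma)$.

For each privacy notion, choose in advance the option with the smaller bound. Theorem 2 supplies the privacy guarantee. ∎

## Appendix F: Proof of Theorem 4

Given the earlier releases, changing one round moves $n$ Laplace centers by at most $2/\sqrt n$ each. The argument of Appendix D gives $\epsilon$-link privacy.

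Fix a block of $m'\le m$ rounds. Write $x_t=x(t)$ and $R(x)=\frac\kappa2\|x-y\|^2$. For the analysis, also apply the update after the last round of the block. For all $w\in\mathcal K$, optimality gives

$$\langle g_t,x_{t+1}-w\rangle+R(x_{t+1})-R(w)\le\frac{\|w-x_t\|^2-\|w-x_{t+1}\|^2-\|x_t-x_{t+1}\|^2}{4\eta}.$$

Add $\langle g_t,x_t-x_{t+1}\rangle\le\eta+\|x_t-x_{t+1}\|^2/(4\eta)$ and sum over the block. Since the first decision is $y$ and $\kappa m\le1/(2\eta)$,

$$\sum_t[\langle g_t,x_t-w\rangle+R(x_t)]\le\frac{\|w-y\|^2}{2\eta}+\eta m'.\tag{9}$$

Smoothness and convexity give $f_t(x_t)-f_t(v)\le\langle\nabla f_t(y),x_t-v\rangle+R(x_t)$. The projection defining $y'$ satisfies

$$2\eta\langle s+\xi,y'-v\rangle\le\|y-v\|^2-\|y'-v\|^2-\|y'-y\|^2.$$

Use the unbiasedness of $g_t$, and apply (9) with $w=y'$. The expected regret of the block is at most

$$\mathbb E\,\frac{\|y-v\|^2-\|y'-v\|^2}{2\eta}+\eta m'-\mathbb E\langle\xi,y'-v\rangle.$$

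The point $\Pi_{\mathcal K}(y-\eta s)$ is independent of $\xi$ and lies within $\eta\|\xi\|$ of $y'$. Hence $-\mathbb E\langle\xi,y'-v\rangle\le\eta\,\mathbb E\|\xi\|^2=8\eta n^2/\epsilon^2$.

In the last block of each copy, $y'$ is unused, so we may take $\xi=0$ in the analysis. There are at most $T/m\le4\kappa\eta T$ other blocks. Summing over both copies gives

$$\bar{\mathcal R}\le\frac1\eta+\eta T+\frac{32\kappa\eta^2n^2T}{\epsilon^2}.$$

Substituting $\eta$ proves the theorem. ∎

## Appendix G: Proof of Theorem 5

Here we scale so that $\chi=[-\frac12,\frac12]$, $\hat L=1$ and $G=\kappa$. The unit of regret is then $n$. We draw the losses at random before play. A lower bound on the average regret holds for some fixed sequence.

We use Khintchine's inequality $\mathbb E|\sum_ka_ks_k|\ge\|a\|/\sqrt2$ for independent uniform signs. Linear losses with independent sign coefficients then force regret at least $n\sqrt{T/8}$. This gives the term $\sqrt T$.

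**An information bound.** Let $s$ be a uniform sign vector. Suppose the laws of $Y$ given any two values of $s$ have likelihood ratio at most $e^\gamma$. Their KL divergence is then at most $\gamma$, and at most $\gamma^2/2$ by [19]. By convexity, the same bounds hold for the mutual information $I(s;Y)$. Pinsker's inequality and independence of the signs give

$$\mathbb E\big\|\mathbb E[s\mid Y]\big\|^2\le2\sum_iI(s_i;Y)\le2I(s;Y)\le\min\{2\gamma,\gamma^2\}.\tag{10}$$

**The network.** Use the path $1,\dots,n$, with its edges present only in rounds divisible by $B$. Put $n_0=\lfloor n/2\rfloor\ge n/3$, and pair each $i\le n_0$ with $i'=i+\lceil n/2\rceil$.

Split time into phases of $\tau_0=B\lceil n/2\rceil\in[\tau/2,\tau]$ rounds. Fewer than $\lceil n/2\rceil$ exchanges occur in a phase before its last decision. Thus nothing that $i$ observes in a phase can affect a decision of $i'$ in that phase.

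**The losses.** Fix $R\in[\sqrt T,\sqrt{\tau_0T}]$ and put $\alpha=R/\sqrt{\tau_0T}$. Then $\alpha\le1$ and $\alpha\tau_0\ge1$. Draw independent $c_t\sim\mathrm{Bernoulli}(\alpha)$ and independent uniform $s_k\in\{\pm1\}^{n_0}$. For $t$ in phase $k$, let

$$f_t(x)=\sum_{i\le n_0}\Big[\phi(x_i-x_{i'})+\frac{c_ts_{k,i}x_i}2\Big],\qquad \phi(r)=\max_{|w|\le1/2}\Big(wr-\frac{w^2}\kappa\Big).$$

The function $\phi$ is convex, $\phi(0)=0$, $|\phi'|\le1/2$, and $\phi'$ is $\kappa/2$-Lipschitz. So $f_t$ is admissible. Only the signal of node $i$ involves $s_{k,i}$.

**The comparator.** Let $A_k$ be the sum of $c_t$ over phase $k$. The best choice with $v_i=v_{i'}\in\{\pm\frac12\}$ has total loss $-\frac14\sum_i|\sum_kA_ks_{k,i}|$. The squared phase lengths sum to at least $\tau_0T/2$. By the inequalities of Jensen and Khintchine, the expected comparator loss is at most $-n_0R/8$.

**The learner.** Fix $t$ in phase $k$. Put $r_i=x_i(t)-x_{i'}(t)$ and $\hat s=\mathbb E[s_k\mid x(t)]$. The coin $c_t$ is independent of $(x(t),s_k)$, and $x_{i'}(t)$ is independent of $s_{k,i}$. Taking $w=-\alpha\hat s_i/2$ in the definition of $\phi$ gives

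$$\mathbb Ef_t(x(t))=\mathbb E\sum_i\Big[\phi(r_i)+\frac\alpha2\hat s_ir_i\Big]\ge-\frac{\alpha^2}{4\kappa}\,\mathbb E\|\hat s\|^2.$$

Every algorithm has $\|\hat s\|^2\le n_0$.

For a fully private algorithm, condition also on all the coins $c_{t'}$ and the signs of the other phases. Changing $s_k$ then changes at most $A_k$ losses. So (10) applies to $Y=x(t)$ with $\gamma=\epsilon A_k$. Remove the extra conditioning by Jensen's inequality. Since $\mathbb EA_k\le\alpha\tau_0$ and $\mathbb EA_k^2\le2\alpha^2\tau_0^2$,

$$\mathbb E\|\hat s\|^2\le\min\{n_0,\ 2\epsilon\alpha\tau_0,\ 2\epsilon^2\alpha^2\tau_0^2\}.$$

The average regret is therefore at least

$$\frac{n_0R}8-\min\Big\{\frac{n_0R^2}{4\kappa\tau_0},\ \frac{\epsilon R^3}{2\kappa\sqrt{\tau_0T}},\ \frac{\epsilon^2R^4}{2\kappa T}\Big\}.$$

This is at least $n_0R/16$ whenever

$$R\le R_*:=\max\Big\{\frac{\kappa\tau_0}4,\ \Big(\frac{\kappa n_0}{8\epsilon}\Big)^{1/2}(\tau_0T)^{1/4},\ \Big(\frac{\kappa n_0T}{8\epsilon^2}\Big)^{1/3}\Big\}.$$

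If $R_*\ge\sqrt T$, choose $R=\min\{R_*,\sqrt{\tau_0T}\}$. Otherwise use the bound for linear losses. In both cases the regret is $\Omega(n\Phi(\Psi))$. Keeping only the first entry of the minimum and of $R_*$ gives $\Omega(n\Phi(0))$ without any privacy assumption.

**The term $\Gamma_0$.** Put $\kappa'=\min\{1,\kappa\}$ and $M=\min\{T,\lfloor n_0/(4\epsilon)\rfloor\}$. Draw one uniform sign vector $s$. For $t\le M$, let

$$f_t(x)=\frac{\kappa'}6\sum_{i\le n_0}\Big[(x_i-x_{i'})^2+\Big(x_i-\frac{s_i}2\Big)^2\Big]\ge\frac{\kappa'}{12}\sum_{i\le n_0}\Big(x_{i'}-\frac{s_i}2\Big)^2,$$

and let $f_t=0$ afterwards. These losses are admissible, and the best comparator has loss zero.

Regard each node's private coins, together with $s_i$ for $i\le n_0$, as its input. These inputs are independent. Every message is a function of its sender's input and the earlier transcript. By induction over the messages, the inputs remain independent given the transcript $Y$. Hence $x_{i'}(t)$ and $s_i$ are independent given $Y$.

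Link privacy and (10) with $\gamma=\epsilon M$ now give

$$\mathbb E\sum_i\Big(x_{i'}(t)-\frac{s_i}2\Big)^2\ge\frac14\,\mathbb E\sum_i\mathrm{Var}(s_i\mid Y)\ge\frac{n_0-2\epsilon M}4\ge\frac{n_0}8.$$

The regret is at least $\kappa'n_0M/96$, which is $\Omega(n\Gamma_0)$ when $M\ge1$. When $M=0$, we have $\Gamma_0=O(1)$ and the $\sqrt T$ bound suffices.

Full privacy implies link privacy. Taking the largest applicable lower bound in each case proves the theorem. ∎
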